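\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\conp}{\stackrel{\text{p}}{\rightarrow}}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{Differentially Private Boxplots: A Short Proof of the Sample Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The private boxplot of Ramsay and Diaz-Rodriguez draws its box with the \texttt{JointExp} quantile algorithm, and their main theorem bounds the sample complexity of that algorithm.
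Its proof rests on a general concentration theorem for the exponential mechanism over Vapnik--Chervonenkis classes.
We give a half-page proof that uses Markov's inequality once and Hoeffding's inequality once.
The idea is to compare the output with a single random point that is independent of the data, after which no uniform convergence is needed.
The resulting bound has explicit constants and a better dependence on the number of quantiles.
For completeness, we also give short proofs of a matching lower bound for the box and of the consistency of the whiskers, the latter under a condition on the search grid that cannot be omitted.
\end{abstract}

\section{Introduction}
Differential privacy \citep{Dwork2006} lets an analyst publish summaries of sensitive data, and quantiles are among the most common such summaries.
\citet{RD2025} assembled private quantiles into a private boxplot, \texttt{DPBoxplot}.
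Their main theorem (Theorem~2; we use the numbering of the arXiv version) says how many samples the \texttt{JointExp} algorithm of \citet{Gillenwater2021} needs to estimate $m$ population quantiles.
It yields the rate for the location and scale of the boxplot, and it is also an input to their analysis of the whiskers.

Their proof is a reduction to Corollary~7 of \citet{RJC2025}.
That corollary comes from a concentration theorem for objective functions that are regular with respect to a Vapnik--Chervonenkis (VC) class, so the empirical objective is controlled at all possible outputs at once.
More direct analyses are known, but they prove different statements.
\citet{Lalanne2023a} showed that \texttt{JointExp} is consistent, and \citet{Lalanne2023b} gave finite-sample bounds for single-quantile and recursive mechanisms on a bounded support.
Appendix~\ref{app::lit} reviews this work and credits the ideas that we borrow.
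Since the data are univariate, one may ask:
\begin{center}
\textbf{Does the analysis of \texttt{JointExp} need uniform convergence at all?}
\end{center}
It does not.
A draw from the exponential mechanism is unlikely to score much worse than an independent random point whose density is bounded.
We place such a point close to the population quantiles.
As it is independent of the data, its score depends on one multinomial vector, and monotonicity of the empirical distribution function finishes the proof.
Our contributions are the following.
\begin{itemize}
\item We prove an explicit tail bound for \texttt{JointExp} (Theorem~\ref{thm::main}). The only external tools are Markov's inequality and Hoeffding's inequality for a binomial variable.
\item We deduce the main theorem of \citet{RD2025} by substitution (Corollary~\ref{cor::sc}). The factor $m^{5/2}$ in their sampling term improves to $m$, and the factor $m^2$ in their privacy term improves to $m^{3/2}\log(2m)$.
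\item We give short proofs of the two accompanying guarantees for the boxplot: a lower bound for the box (Theorem~\ref{thm::lb}) and consistency of the whiskers and outlier counts (Theorem~\ref{thm::whisker}). Neither is needed for the main theorem.
\end{itemize}

\section{Preliminaries}
Throughout, $X_1,\ldots,X_n$ are independent draws from a measure $\nu$ on $\re$ with density $f_\nu$ and distribution function $F$.
The empirical measure is $\hat\nu$, and its distribution function is $\hat F$.
We fix levels $0=q_0<q_1<\ldots<q_m<q_{m+1}=1$ and write $\xi=(\xi_1,\ldots,\xi_m)$ for the population quantiles $\xi_j=\inf\{x\colon F(x)\geq q_j\}$, so that $F(\xi_j)=q_j$.
The Euclidean norm is $\norm{\cdot}$, and $\vee$ and $\wedge$ stand for maximum and minimum.
We use the inequality of \citet{Hoeffding1963} in the following form: for a fixed Borel set $A$ and $\delta>0$,
\begin{equation}\label{eqn::hoeffding}
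\Pr\left(\hat\nu(A)-\nu(A)>\delta\right)\leq e^{-2n\delta^2}.
\end{equation}

\subsection{Differential privacy}
\begin{definition}
A randomized statistic $T$ is $\epsilon$-differentially private if $\Pr(T(\mathbf{x})\in B)\leq e^{\epsilon}\Pr(T(\mathbf{y})\in B)$ for all Borel sets $B$ and all $\mathbf{x},\mathbf{y}\in\re^n$ that differ in one entry.
\end{definition}
\noindent By iteration, the same inequality holds with $e^{k\epsilon}$ when at most $k$ entries differ.

\subsection{Private quantiles}
Fix input bounds $-\infty<a<b<\infty$, and let $\pi$ be the uniform probability measure on the simplex
\[
\Delta=\{x\in\re^m\colon a\leq x_1\leq\ldots\leq x_m\leq b\}.
\]
A point $x\in\Delta$ splits the line into the intervals $I_j(x)=(x_{j-1},x_j]$, where $x_0=-\infty$ and $x_{m+1}=\infty$.
Its loss is
\[
D(x)=\frac12\sum_{j=1}^{m+1}\left|\hat\nu(I_j(x))-(q_j-q_{j-1})\right|.
\]
The \texttt{JointExp} algorithm returns a point $\tilde\xi\in\Delta$ whose density with respect to $\pi$, given the data, is proportional to $e^{-n\epsilon D(x)/2}$.\footnote{This is the calibration of \citet{Gillenwater2021}. The utility in \citet{RD2025} is $\phi=-2D$; the exponent displayed in their Section~2.2 has its sign and the position of $\epsilon$ misprinted. A different numerical constant in the exponent only rescales $\epsilon$ in Theorem~\ref{thm::main}.}
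Changing one observation changes $D$ by at most $1/n$, so $\tilde\xi$ is $\epsilon$-differentially private \citep{McSherry2007}.
The case $m=1$ is the \texttt{PrivateQuantile} algorithm of \citet{Smith2011}.

The whiskers use the \texttt{unbounded} algorithm of \citet{Durfee2023}, which estimates the maximum as follows.
Given $\beta_n>1$ and a budget $\epsilon'$, let $g_i=a+\beta_n^i-1$ and let $V_0,V_1,\ldots$ be independent standard exponential variables.
The output $\tilde\psi$ is the first grid point $g_i$, $i\geq1$, for which
\begin{equation}\label{eqn::stop}
V_i\geq V_0+n\epsilon'(1-\hat F(g_i))/2 .
\end{equation}

\section{A differentially private boxplot}
We recall \texttt{DPBoxplot}, which is needed only for Theorem~\ref{thm::whisker}.
The box is the output $\tilde\xi$ of \texttt{JointExp} at the levels $(1/4,1/2,3/4)$, with budget $\epsilon/2$.
Put $\tilde u_1=\tilde\xi_3+1.5(\tilde\xi_3-\tilde\xi_1)$, and compute $\tilde\psi$ with $\epsilon'=3\epsilon/16$.
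For a buffer $\lambda_n>0$ and an independent standard Laplace variable $W$, the upper whisker and the upper outlier count are
\[
(\tilde u,\tilde o_u)=
\begin{cases}
(\tilde\psi,\ 0) & \text{if }\tilde\psi<\tilde u_1-\lambda_n|\tilde u_1|,\\
\big(\tilde u_1,\ n(1-\hat F(\tilde u_1))+16W/\epsilon\big) & \text{otherwise.}
\end{cases}
\]
Let $u_{1,\nu}=\xi_3+1.5(\xi_3-\xi_1)$ and $M=\inf\{x\colon F(x)=1\}$, which may be infinite.
The population whisker is $u_\nu=u_{1,\nu}\wedge M$, and the population outlier fraction is $o_{u,\nu}=1-F(u_\nu)$.
The lower quantities $\tilde\ell$, $\tilde o_\ell$, $\ell_\nu$ and $o_{\ell,\nu}$ are defined by reflection.

\section{Theoretical results}
We begin with the tail bound and the sample complexity that it implies, and then turn to the lower bound and the whiskers.
The proofs are in Appendix~\ref{app::proofs}.
We work under the hypothesis of \citet{RD2025}.
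\begin{condition}\label{cond::pop}
We have $a\leq\xi_1$ and $\xi_m\leq b$, and there are $K,L,r>0$ such that $f_\nu\leq K$ on $[a,b]$ and $f_\nu\geq L$ on $[\xi_j-r,\xi_j+r]$ for every $j$.
\end{condition}
\noindent The condition implies $K\geq L$ and $2rL\leq1$.
It also rules out $q_m=1$, so nothing was lost by assuming $q_m<1$.

\begin{theorem}\label{thm::main}
If Condition~\ref{cond::pop} holds, then for all $n\geq1$, $\epsilon>0$ and $0<s\leq r$,
\[
\Pr\Big(\max_{j}|\tilde\xi_j-\xi_j|\geq s\Big)\leq
2^{3m+1}e^{-nL^2s^2/8}+\left(1\vee\frac{4mK(b-a)}{Ls}\right)^{m}e^{-n\epsilon Ls/8}.
\]
\end{theorem}
The first term accounts for sampling and the second for privacy.
The quantiles may be arbitrarily close to each other, and may lie at the endpoints of $[a,b]$.

The main theorem of \citet{RD2025} asserts that, under Condition~\ref{cond::pop} and for $0<t\leq r$, we have $\norm{\tilde\xi-\xi}\leq t$ with probability at least $1-\gamma$ once
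\begin{equation}\label{eqn::RD}
n\geq C\left(m^{5/2}\,\frac{\log(1/\gamma)\vee m\log\frac{m}{ctL}}{t^2L^2}\ \bigvee\ m^2\frac{\Lambda}{tL\epsilon}\right),
\qquad
\Lambda=\log\frac1\gamma\vee\log\frac{K(b-a)}{q_1\wedge(1-q_m)\wedge tL},
\end{equation}
where $C,c>0$ are universal constants.
As usual in such bounds, the logarithmic factor has to be read as bounded away from zero, and we read $\Lambda$ as $\Lambda\vee\log2$.
This changes nothing unless both $\gamma>1/2$ and $t>(b-a)/2$.
Without such a convention the assertion is false in that corner, see Lemma~\ref{lem::corner}.

\begin{corollary}\label{cor::sc}
Suppose that Condition~\ref{cond::pop} holds, $0<\gamma<1$ and $0<t\leq r$. Then $\norm{\tilde\xi-\xi}\leq t$ with probability at least $1-\gamma$, provided that
\begin{equation}\label{eqn::new}
n\geq\frac{8m}{t^2L^2}\log\frac{2^{3m+2}}{\gamma}\ \bigvee\
\frac{8\sqrt m}{tL\epsilon}\left[\log\frac2\gamma+m\log\left(1\vee\frac{4m^{3/2}K(b-a)}{tL}\right)\right].
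\end{equation}
In particular, \eqref{eqn::RD} suffices, with $C=48$ and $c=1$.
\end{corollary}
A natural shortcut would be to replace the VC argument by the Dvoretzky--Kiefer--Wolfowitz inequality.
Bounding the $m+1$ terms of $D$ separately in this way leads to $m^3\log(1/\gamma)/(tL)^2$ samples, which falls short of \eqref{eqn::RD}.
The substitution that ends the proof in \citet{RD2025} also produces $m^3$ in place of the stated $m^{5/2}$.
Corollary~\ref{cor::sc} shows that the stated exponent is nevertheless valid.

Next, for fixed $m$, the dependence on $t$, $L$ and $\epsilon$ is optimal up to logarithmic factors.
\begin{theorem}\label{thm::lb}
Let $m=1$, $q_1=q$ and $K\geq L$. Suppose that $\kappa=(q\wedge(1-q))-rL>0$ and $0<t\leq(b-a)/8$.
If an $\epsilon$-differentially private $T$ satisfies $\E|T-\xi_1|\leq t$ for every $\nu$ obeying Condition~\ref{cond::pop} with these parameters, then
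\[
n\geq\frac{\kappa}{128L^2t^2}\vee\frac{\log2}{32Lt\epsilon}.
\]
\end{theorem}
Theorem~3 of \citet{RD2025} concerns a larger class of measures, with no bounds $a$, $b$ or $K$, and its hypothesis implies $rL\leq(2\pi e)^{-1/2}<0.242$.
Hence $\kappa>0.008$ for $q\in[1/4,3/4]$, and Theorem~\ref{thm::lb} recovers their lower bound at all levels used in the boxplot.
For other levels we claim only what is stated above.

Finally, we treat the remaining elements of the boxplot.
\begin{theorem}\label{thm::whisker}
Fix $\epsilon>0$, and suppose that Condition~\ref{cond::pop} holds at the levels $(1/4,1/2,3/4)$.
If $\lambda_n\to0$, $\beta_n\to1$ and $\log(1/(\beta_n-1))=o(n)$, then $\tilde\ell\conp\ell_\nu$, $\tilde u\conp u_\nu$, $\tilde o_\ell/n\conp o_{\ell,\nu}$ and $\tilde o_u/n\conp o_{u,\nu}$.
\end{theorem}
This is Theorem~4 of \citet{RD2025}, with the added requirement that the grid is not exponentially fine.
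Every choice $\beta_n=1+n^{-k}$ with $k>0$ meets the requirement, and Lemma~\ref{lem::grid} shows that it cannot be omitted.

\section{Discussion}
The proof of Theorem~\ref{thm::main} compares $\hat F$ with $F$ at only $3m$ points.
The upper bound on the density serves only to show that the comparison point has a small loss.
The lower bound serves only to turn a small loss into a small error.
The comparison step itself uses nothing about $D$ beyond boundedness, and it applies to an exponential mechanism on any convex body.
We have not tried to find the best dependence on $m$.

\section*{Impact statement}
This work is theoretical, and it changes neither the algorithms nor their privacy guarantees.
Our constants are conservative, so \eqref{eqn::new} may overstate the sample size needed in practice.

\appendix
\section{Technical proofs}\label{app::proofs}

\begin{proof}[Proof of Theorem~\ref{thm::main}]
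Let $\delta=Ls/4$ and $\rho=1\wedge\frac{\delta}{mK(b-a)}$.
Draw $U\sim\pi$ independently of the data and of $\tilde\xi$, and set
\[
Y=(1-\rho)\xi+\rho U .
\]
Since $\Delta$ is convex and contains $\xi$, the point $Y$ is uniform on a subset of $\Delta$ of $\pi$-measure $\rho^m$.

First, let $w=e^{-n\epsilon D/2}$ and $Z=\int w\,d\pi$.
Given the data, $1/w(\tilde\xi)$ has mean $1/Z$, the variable $w(Y)$ has mean at most $\rho^{-m}Z$, and the two are independent.
Thus $\E[w(Y)/w(\tilde\xi)]\leq\rho^{-m}$.
By Markov's inequality, except with probability $\rho^{-m}e^{-n\epsilon\delta/2}$,
\begin{equation}\label{eqn::compare}
D(\tilde\xi)<D(Y)+\delta .
\end{equation}

Second, the points $Y_j$ and $\xi_j\pm s$ cut the line into at most $3m+1$ intervals, open on the left and closed on the right.
The unions of these intervals form a family $\mathcal{A}$ of at most $2^{3m+1}$ sets, which is closed under complements and independent of the data.
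Apply \eqref{eqn::hoeffding} to each of them, conditionally on $Y$.
Except with probability $2^{3m+1}e^{-2n\delta^2}$,
\begin{equation}\label{eqn::cells}
|\hat\nu(A)-\nu(A)|\leq\delta\quad\text{for all }A\in\mathcal{A}.
\end{equation}

The two exceptional probabilities add up to the stated bound, so assume \eqref{eqn::compare} and \eqref{eqn::cells}.
If some real numbers sum to zero, then half the sum of their absolute values is the largest absolute value of a sum over a subset of them.
This fact and \eqref{eqn::cells} give $\frac12\sum_j|\hat\nu(I_j(Y))-\nu(I_j(Y))|\leq\delta$.
By the triangle inequality, and because $f_\nu\leq K$ on $[a,b]$,
\[
D(Y)\leq\delta+\sum_{j=1}^m|F(Y_j)-F(\xi_j)|\leq\delta+mK\rho(b-a)\leq2\delta .
\]
The same fact, applied to the first $j$ of the differences in $D(\tilde\xi)$, gives $|\hat F(\tilde\xi_j)-q_j|\leq D(\tilde\xi)<3\delta$.
On the other hand, $F(\xi_j-s)\leq q_j-4\delta$ and $F(\xi_j+s)\geq q_j+4\delta$ by Condition~\ref{cond::pop}.
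Hence, by \eqref{eqn::cells},
\[
\hat F(\xi_j-s)\leq q_j-3\delta<\hat F(\tilde\xi_j)<q_j+3\delta\leq\hat F(\xi_j+s).
\]
As $\hat F$ is nondecreasing, $|\tilde\xi_j-\xi_j|<s$ for every $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor::sc}]
Take $s=t/\sqrt m$ in Theorem~\ref{thm::main}.
Then \eqref{eqn::new} says exactly that both terms of the bound are at most $\gamma/2$, which proves the first claim.

It remains to check that \eqref{eqn::RD} implies \eqref{eqn::new}.
Since $m/(tL)\geq2$, we have $\log(2^{3m+2}/\gamma)\leq6\left(\log(1/\gamma)\vee m\log\frac{m}{tL}\right)$.
Since $\Lambda\geq\log2$ and $\log\sqrt m\leq\sqrt m-1$, the square bracket in \eqref{eqn::new} is at most
\[
2\Lambda+m\left(3\Lambda+3\log\sqrt m\right)\leq m\Lambda\left(5+\frac{3(\sqrt m-1)}{\log 2}\right)\leq5m^{3/2}\Lambda .
\]
So $C=48$ and $c=1$ suffice.
\end{proof}

This completes the proof of the main theorem. We now prove the two accompanying results.

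\begin{proof}[Proof of Theorem~\ref{thm::lb}]
Let $\kappa_-=q-rL$ and $\kappa_+=1-q-rL$, and define
\[
f(x)=L\exp\left(-L(-x-r)_+/\kappa_--L(x-r)_+/\kappa_+\right).
\]
This function equals $L$ on $[-r,r]$, is at most $L$ everywhere, and has tails of mass $\kappa_-$ and $\kappa_+$.
It is therefore a density with $q$th quantile $0$.
The measures $\nu_0,\nu_1$ with densities $f_0=f(\cdot-a)$ and $f_1=f(\cdot-a-8t)$ obey Condition~\ref{cond::pop}.
Let $p_i$ be the probability that $T\geq a+4t$ when the data come from $\nu_i$.
By Markov's inequality, $p_0\leq1/4$ and $p_1\geq3/4$.

We have $\int|f'|=2L$ and $\int((\sqrt f)')^2=L^2(1/\kappa_-+1/\kappa_+)/4\leq L^2/(2\kappa)$.
The translation bound $\norm{g-g(\cdot-h)}_{L^p}\leq h\norm{g'}_{L^p}$ then gives
\[
\TV(\nu_0,\nu_1)\leq8tL,\qquad H^2:=\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\leq32t^2L^2/\kappa .
\]
The standard inequality $\TV(\nu_0^{n},\nu_1^{n})\leq\sqrt n\,H$ \citep[Section~2.4]{Tsybakov2009} and $p_1-p_0\geq1/2$ yield $n\geq\kappa/(128L^2t^2)$.

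Next, couple the two samples entry by entry, so that each pair of entries differs with probability at most $8tL$.
By Markov's inequality, more than $k=32ntL$ entries differ with probability at most $1/4$.
Privacy now gives $3/4\leq p_1\leq e^{k\epsilon}p_0+1/4$, and so $k\epsilon\geq\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::whisker}]
By reflection, it is enough to treat the upper end.
We first show that $\tilde\psi\conp M$ in $(-\infty,\infty]$. Note that $M>a$.

Let $a\leq z<M$ and $\eta=(1-F(z))/2>0$.
With probability tending to one, $1-\hat F(z)\geq\eta$.
In that case, \eqref{eqn::stop} can hold at a point $g_i\leq z$ only if $V_i\geq n\epsilon'\eta/2$.
There are at most $\log(z-a+1)/\log\beta_n\leq e^{o(n)}$ such points, so
\[
\Pr(\tilde\psi\leq z)\leq o(1)+e^{o(n)}e^{-n\epsilon'\eta/2}\to0 .
\]
Now let $M<z<\infty$.
Since $\beta_n\to1$, the number $k_n$ of grid points in $[M,z]$ tends to infinity.
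Almost surely $\hat F=1$ at all of them, so $\tilde\psi>z$ requires $V_0$ to exceed the $k_n$ corresponding variables $V_i$.
By symmetry, this has probability $1/(k_n+1)\to0$.

Theorem~\ref{thm::main} gives $\tilde u_1\conp u_{1,\nu}$.
By construction, $|\tilde u-(\tilde u_1\wedge\tilde\psi)|\leq\lambda_n|\tilde u_1|$, and therefore $\tilde u\conp u_{1,\nu}\wedge M=u_\nu$.
The Glivenko--Cantelli theorem and the continuity of $F$ then give
\[
1-\hat F(\tilde u)+16W/(n\epsilon)\conp o_{u,\nu}.
\]
The left side equals $\tilde o_u/n$ unless the algorithm sets $\tilde o_u=0$, which requires $\tilde\psi<\tilde u_1$.
If $M>u_{1,\nu}$, that event has vanishing probability.
If $M\leq u_{1,\nu}$, then $o_{u,\nu}=0$ and the value $0$ is exact.
In both cases $\tilde o_u/n\conp o_{u,\nu}$.
\end{proof}

\section{Differentially private quantiles}\label{app::lit}
\citet{Smith2011} estimated one quantile with the exponential mechanism, and \citet{Gillenwater2021} extended this to a joint draw of several.
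\citet{Kaplan2022} and \citet{Imola2025} designed other algorithms whose error grows more slowly with $m$; we do not analyze those.
The closest direct analysis is that of \citet{Lalanne2023a}, who proved that \texttt{JointExp} is consistent for continuous distributions.
The plan of controlling a few counts by Hoeffding's inequality, and then comparing the weights of good and bad outputs, already appears in their work.
\citet{Lalanne2023b} obtained tail bounds for the algorithms of \citet{Smith2011} and \citet{Kaplan2022} by controlling the order statistics and the smallest gap between them.
The general concentration bound used by \citet{RD2025} is due to \citet{RJC2025}, and was extended to other Gibbs measures by \citet{RJC2025b}.

Each ingredient of our proof has a precedent.
Inequality~\eqref{eqn::compare} is a randomized form of the utility lemma of \citet{McSherry2007}, and comparing a Gibbs measure with a data-independent distribution is standard in PAC-Bayesian analysis \citep{Catoni2007}.
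Shrinking a simplex towards the optimum is the device of \citet{Blum1999}; related volume arguments were used for private optimization by \citet{Bassily2014}.
The union bound in \eqref{eqn::cells} is the usual proof of the Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{vdVW1996}.
Locating a quantile by evaluating $\hat F$ on either side of it is classical, see for instance \citet{Avella2019}.
Theorem~\ref{thm::lb} follows Le Cam's two-point method, with the coupling argument of \citet{Acharya2021} for the privacy term.
The proof of Theorem~\ref{thm::whisker} keeps the outline of \citet{RD2025}.
Our contribution is to combine these tools so that the full bound for \texttt{JointExp} needs neither uniform convergence nor control of the gaps between observations.

\section{Auxiliary results}
The following two examples justify the conventions adopted above. They are not used in any proof.

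\begin{lemma}\label{lem::corner}
If $\Lambda$ is allowed to be arbitrarily close to zero, then there are no universal constants $C,c>0$ for which \eqref{eqn::RD} implies $\Pr(\norm{\tilde\xi-\xi}\leq t)\geq1-\gamma$.
\end{lemma}
\begin{proof}
Let $\nu$ be uniform on $[0,1]$, with $K=L=1$, $r=t=1/4$ and $[a,b]=[1/4,1/2]$.
Take all levels in $(1/4,\,1/4+1/(4\sqrt m)]$ and let $\gamma=e^{-1/m^2}$.
Then Condition~\ref{cond::pop} holds and $\Lambda=m^{-2}$, so \eqref{eqn::RD} is satisfied when $n$ is large and $\epsilon=4C/n$.
As $0\leq D\leq1$, the density of $\tilde\xi$ with respect to $\pi$ is at most $e^{2C}$.
If $\norm{x-\xi}\leq t$, then $\sum_j(4x_j-1)^2\leq4$.
Under $\pi$, this sum is distributed as a sum of $m$ independent variables in $[0,1]$ with mean $1/3$.
Hoeffding's inequality for bounded variables gives, for $m>12$,
\[
\Pr(\norm{\tilde\xi-\xi}\leq t)\leq e^{2C}e^{-2(m/3-4)^2/m}.
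\]
For large $m$, this is smaller than $1-\gamma\sim m^{-2}$.
\end{proof}

\begin{lemma}\label{lem::grid}
The conclusion of Theorem~\ref{thm::whisker} can fail if the only assumption on the grid is $\beta_n\to1$.
\end{lemma}
\begin{proof}
Let $\nu$ be uniform on $[a,b]=[0,1]$, so that $u_\nu=1$, and let $\beta_n=1+e^{-n^2}$.
At least $e^{n^2}\log(3/2)-1$ grid points lie in $[0,1/2]$.
With probability tending to one, the largest of the corresponding $V_i$ exceeds $n^2/2$, which in turn exceeds $V_0+n\epsilon'/2$.
Then $\tilde\psi\leq1/2$ by \eqref{eqn::stop}, and so $\tilde u\leq1/2+\lambda_n|\tilde u_1|$.
Since $\lambda_n|\tilde u_1|\conp0$, the whisker $\tilde u$ does not converge to $1$.
\end{proof}

\end{document}
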